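# THE PRICE OF BLINDING A NONLINEAR REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blinding procedure of Fraiman, Gimenez and Svarc scores a subset of covariates by replacing the others with their conditional means inside the regression function. In a nonlinear model this score can exceed the error of the best predictor based on the subset, and we determine by what factor. For a continuous regression function we give the exact worst-case factor over covariate laws. On $\mathbb R^p$ it is finite only for monotone single-index models, and it is infinite for logistic regression. For convex regression functions and log-concave covariates the optimal factor is $(q+1)^2$, where $q$ variables are blinded. This follows from a sharp reverse Jensen inequality in the convex order, which needs no symmetry and holds for every density $f$ on $\mathbb R^q$ such that $f^{-1/(q+2)}$ is convex. Finally, we consider single-index models with a bounded continuous monotone link, atomless covariates and a strongly consistent parameter estimate. There, blinding with a fixed number $r\ge2$ of nearest neighbours eventually selects a subset whose error is within the optimal factor $r$ of the best, whereas no finite factor holds for exact conditional means.

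**Mathematics Subject Classification.** 62J02, 60E15, 62G20, 52A40.

**Keywords and phrases.** Variable selection, nonlinear regression, Jensen gap, log-concavity, nearest neighbours.

## 1. Introduction

Once a statistical model has been fitted, one often wants a few covariates that account for its output. Fraiman, Gimenez and Svarc [8], building on [9], proposed to find them by *blinding*. The variables outside a candidate subset are replaced by their conditional means given the retained ones, the model is evaluated at the resulting vector, and the subset that changes the output least is kept. They proved that the empirical procedure finds a minimizer of the population criterion.

For linear regression and principal components, that minimizer is the subset that best predicts the output, since conditional expectation commutes with linear maps. The method is also proposed for nonlinear regression, where this argument is not available. We ask for which nonlinear models blinding still selects informative variables, and how much can be lost.

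A simple model shows that the question is not empty. Let $X_1,\dots,X_{10}$ be independent and uniform on $[-1,1]$, and let
$$Y=\max(|X_1|,\dots,|X_9|)+\tfrac54X_{10}+\varepsilon. \tag{1.1}$$
The variable $X_{10}$ alone explains more than 98% of the variance of the regression function. Yet blinding ranks it last of the ten: keeping $X_{10}$ gives a loss of $0.82$, and keeping any other variable gives $0.76$.

The closest earlier work concerns missing data. Le Morvan *et al.* [13] showed that evaluating the true regression function at conditionally imputed covariates is generally not Bayes optimal. They bounded the excess risk through the conditional covariance and uniform bounds on the Hessian. Bounds on the Jensen gap in terms of moments of the argument are given in [10]. Those estimates are additive and depend on the scale of the covariates. We obtain multiplicative bounds, with optimal constants and no smoothness assumptions.

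Our main tool for convex models is an inequality that, as far as we know, is new for skewed laws. For a log-concave vector $\mathbf X$ in $\mathbb R^q$ and a convex $g$ with $g(\mathbf X)$ square integrable, it gives
$$Eg(\mathbf X)-g(E\mathbf X)\le\sqrt{q(q+2)\operatorname{Var}g(\mathbf X)}.$$
Comparisons of this type about the *mode* go back to Gauss and Winckler, and in higher dimensions they follow from the representation of Olshen and Savage [15]; see also [5]. They cover norms of symmetric vectors. The same constant occurs for linear functions on convex bodies in [12]. Blinding forces us to work about the *mean*. Related results at the mean are the one-dimensional comparisons of Fradelizi [6] and the Grünbaum inequalities in [7, 14].

Section 2 contains the definitions and the population results. Section 3 treats the nearest neighbour procedure. Section 4 evaluates the constants for common links, and Section 5 works out a family of examples that includes (1.1). Section 6 lists what remains open. The theorems are proved in the Appendix.

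## 2. The setup: Definitions and population results

Let $\Omega\subset\mathbb R^p$ be open and convex, and let $g=g(\cdot,\beta_0)$ be a continuous regression function on $\Omega$. Unless otherwise stated, the covariate vector $\mathbf X$ takes values in $\Omega$ and satisfies $E\|\mathbf X\|<\infty$ and $Eg^2(\mathbf X)<\infty$. We call such laws *admissible*.

As in [8], $\mathbf X(I)$ is the subvector indexed by $I\subset\{1,\dots,p\}$, the blinded vector is $\mathbf Z(I)=E(\mathbf X\mid\mathbf X(I))$, and $\mathcal I_d$ is the family of subsets of size $d$. We compare
$$h(I)=E\big(g(\mathbf X)-g(\mathbf Z(I))\big)^2\quad\text{and}\quad h^*(I)=E\operatorname{Var}\big(g(\mathbf X)\mid\mathbf X(I)\big). \tag{2.1}$$
The first is the blinding criterion. The second is the least mean square error with which any function of $\mathbf X(I)$ reproduces the output, so $h^*\le h$. A subset $I\in\mathcal I_d$ has *regret at most* $K$ if $h^*(I)\le K\min_{\mathcal I_d}h^*$.

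For a law $P$ with mean $m$, write
$$H(P)=\int(g-g(m))^2\,dP,\qquad V(P)=\operatorname{Var}_P(g).$$
Then $h(I)$ and $h^*(I)$ are the expectations of $H$ and $V$ evaluated at the conditional law of $\mathbf X$ given $\mathbf X(I)$.

The *price of blinding* $K(g)$ is the least $K\in[1,\infty]$ such that $H(P)\le KV(P)$ for all admissible $P$. Equivalently, it is the least $K$ such that $h(I)\le Kh^*(I)$ for all admissible laws and all $I$, including the empty set.

Put $h_{(d)}=\min_{\mathcal I_d}h$. If $K(g)<\infty$, then every minimizer of $h$ over $\mathcal I_d$ has regret at most $K(g)$. Since $h^*$ decreases under inclusion, we also have
$$h_{(d')}\le K(g)\,h_{(d)}\qquad\text{for } d\le d'. \tag{2.2}$$

**Theorem 2.1.** *Let $g$ be continuous and nonconstant on $\Omega$. Then $K(g)<\infty$ if and only if there is a constant $C$ such that*
$$|g(x+t(y-x))-g(x)|\le C\sqrt t\,|g(y)-g(x)|\qquad\text{for all } x,y\in\Omega,\ 0<t<1. \tag{2.3}$$
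*In that case $g$ is monotone on every segment, and*
$$K(g)=1+\sup\frac{(s-t)^2}{t(1-t)},\qquad s=\frac{g(x+t(y-x))-g(x)}{g(y)-g(x)}, \tag{2.4}$$
*where the supremum is over $0<t<1$ and $x,y$ with $g(x)\ne g(y)$. In particular, $K(g)=1$ if and only if $g$ is affine.*

*If $\Omega=\mathbb R^p$ and $K(g)<\infty$, then $g(x)=\phi(\beta'x)$ for a monotone $\phi$ with $\liminf_{|u|\to\infty}|\phi(u)|/\sqrt{|u|}>0$.*

For a link $\phi$ on an open interval $\Lambda$, let $K(\phi)$ be its price as a function of one variable. For $\beta\neq0$, this is also the price of $\phi(\beta'x)$ on $\{\beta'x\in\Lambda\}$.

A criterion might overstate every error and still rank the subsets well. The next result shows that the whole price can be paid in the selection itself.

**Theorem 2.2.** *Let $\phi$ be continuous, monotone and nonconstant on an open interval, and let $0<k<K(\phi)$. There are models $g(x)=\phi(\beta'x)$, with admissible laws, of each of the following kinds.*

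(a) *$p=4$, and $h$ has a unique minimizer $I_0$ over $\mathcal I_1$, which satisfies $h^*(I_0)>k\min_{\mathcal I_1}h^*>0$.*

(b) *$p=3$, and $h_{(2)}>k\,h_{(1)}>0$.*

The scree plot rule of [8, Sect. 4] presupposes that the optimal value decreases with $d$. By (2.2) and part (b), a continuous monotone link guarantees this for every population exactly when it is affine.

Shape constraints on the covariates restore a finite price. Let $\mathcal C_q$ be the class of laws on $\mathbb R^q$ with a density $f$ such that $f^{-1/(q+2)}:\mathbb R^q\to(0,\infty]$ is convex. These are the $(-1/2)$-concave laws of Borell [1] that have a density. They have finite means, and they include all log-concave densities and the multivariate Student laws with at least two degrees of freedom.

Let $R$ be a random variable with density $qu^{q-1}$ on $(0,1)$.

**Theorem 2.3.** *Let $\mathbf X$ have a law in $\mathcal C_q$. Let $g:\mathbb R^q\to\mathbb R$ be convex with $E|g(\mathbf X)|<\infty$, and put $J=Eg(\mathbf X)-g(E\mathbf X)$. Then, for every convex $\Phi:\mathbb R\to\mathbb R$,*
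$$E\,\Phi\big(g(\mathbf X)-g(E\mathbf X)\big)\ \ge\ E\,\Phi\Big(\frac{q+1}{q}JR\Big). \tag{2.5}$$
*In particular,*
$$J^2\le q(q+2)\operatorname{Var}g(\mathbf X). \tag{2.6}$$
*Equality holds in both when $\mathbf X$ is uniform on a convex body with centroid $0$ and $g$ is its gauge.*

*The exponent defining $\mathcal C_q$ is optimal for* (2.5). *For each $0<\alpha<q+2$, that inequality fails for some compactly supported density $f$ with $f^{-1/\alpha}$ convex, and some convex $g$ and $\Phi$.*

**Corollary 2.4.** *Let $\Omega=\mathbb R^p$, let the law of $\mathbf X$ be admissible, and let $I\in\mathcal I_d$ with $d<p$.*

(a) *If the law is in $\mathcal C_p$ and $g$ is convex or concave, then $h(I)\le(p-d+1)^2h^*(I)$. The constant is attained by a log-concave law.*

(b) *If $\mathbf X$ has a log-concave density and $g(x)=\phi(\beta'x)$ with $\phi$ monotone, then $h(I)\le e\,h^*(I)$. The constant cannot be lowered, even for the logistic link.*

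The same constants therefore bound the regret. Part (b) is a short consequence of Grünbaum's inequality, and is included for comparison.

## 3. Empirical versions

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid copies of $\mathbf X$, and let $I$ be nonempty. Following [8], let $C_j$ index the $r$ nearest neighbours of $\mathbf X_j(I)$ among $\mathbf X_1(I),\dots,\mathbf X_n(I)$. The point itself is included, and ties are broken by index. The vector $\hat{\mathbf X}_j(I)$ keeps the coordinates of $\mathbf X_j$ in $I$ and replaces the others by their averages over $C_j$. The selected subset $\hat I_n$ minimizes, over $\mathcal I_d$,
$$h_n(I)=\frac1n\sum_{j=1}^n\big(g(\mathbf X_j,\beta_n)-g(\hat{\mathbf X}_j(I),\beta_n)\big)^2.$$

The theory in [8] assumes that the conditional means are estimated consistently, which in general requires $r\to\infty$. The simulations there use fixed values of $r$. We study fixed $r$ under the following assumptions, with no moment condition on $\mathbf X$.

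**HN1.** Each coordinate of $\mathbf X$ has an atomless law.

**HN2.** $g(x,\beta)=\phi(\beta'x)$, where $\phi:\mathbb R\to\mathbb R$ is bounded, continuous and monotone, and $\beta_n\to\beta_0$ a.s.

Given $\mathbf X(I)$, draw $\mathbf X^1,\dots,\mathbf X^r$ independently from the conditional law of $\mathbf X$, and let $\bar{\mathbf X}$ be their average. Define
$$h^{(r)}(I)=E\big(g(\mathbf X^1)-g(\bar{\mathbf X})\big)^2.$$

**Theorem 3.1.** *Fix $r\ge2$ and $1\le d\le p$, and assume* **HN1** *and* **HN2**. *For every $I\in\mathcal I_d$ we have $h_n(I)\to h^{(r)}(I)$ a.s., and*
$$\frac{r-1}{r}\,h^*(I)\le h^{(r)}(I)\le(r-1)\,h^*(I). \tag{3.1}$$
*Consequently, with probability one, $\hat I_n$ has regret at most $r$ for all large $n$. The factor $r$ cannot be lowered, even for the logistic link with $p=4$ and $d=1$.*

**Remark 3.2.** By Theorems 2.1 and 2.2, a procedure that consistently minimizes $h$ has no finite regret bound in logistic regression. Blinding with two neighbours does not estimate the conditional means consistently, but its regret is eventually at most $2$ for every law satisfying **HN1**.

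## 4. Practical considerations

Theorem 2.1 gives the following values for common links.

| Link | Range of the index | $K(\phi)$ |
|---|---|---|
| $u^2$ | $(0,\infty)$ | $5/4$ |
| $\sqrt u$ | $(0,\infty)$ | $2$ |
| $u^\gamma$, $0<\gamma<1/2$ | $(0,\infty)$ | $\infty$ |
| logistic, exponential | $(-M,M)$ | between $M/4$ and $1+2M$ |
| logistic, probit, exponential | $\mathbb R$ | $\infty$ |

For $\phi(u)=u^\gamma$ with $\gamma>0$, take $0<x<y$. Then $\phi(x+t(y-x))=(E\xi^{1/\gamma})^\gamma$, where $\xi=x^\gamma+(y^\gamma-x^\gamma)\mathbf 1_A$ and $P(A)=t$. Jensen's and Minkowski's inequalities, both reversed when $\gamma>1$, place $s$ between $t$ and $t^\gamma$. The second value is approached as $x\to0$. Hence
$$K(u^\gamma)=1+\sup_{0<t<1}\frac{(t^\gamma-t)^2}{t(1-t)},$$
which gives the first three rows.

The logistic and exponential links satisfy $|\phi''|\le\phi'$, so $u\mapsto e^u\phi'(x\pm u)$ is nondecreasing. With $l=|y-x|<2M$, this gives
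$$s\le\frac{1-e^{-tl}}{1-e^{-l}}\le t(1+l).$$
Exchanging $x$ and $y$ if necessary, we may assume $t\le s\le1$. Then $(s-t)^2\le l\,t(1-t)$, which is the upper bound. The lower bound is trivial for $M\le2$. For $M>2$, take $x=0$, $y\to-M$ and $t=2/M$. Both links give $s>3/4$, and $K\ge s^2/t>M/4$. The last row follows from the growth condition in Theorem 2.1.

Thus exact blinding has controlled regret in a logistic model when the log-odds have moderate range or the covariates are log-concave. Otherwise a small $r$ gives protection. If the blinded data are not themselves of interest, one can estimate $h^*$ directly by comparing outputs at neighbouring points, as in [2, 4].

## 5. Some worked examples

We show that the constant in Corollary 2.4(a) also describes the regret. Fix $d,q\ge1$ and put $p=q+d$. Let $A_1,\dots,A_q$ be uniform on $[-1,1]$, let $T\sim N(0,v)$, and let $N_1,\dots,N_d$ be standard normal, all independent. For $L>0$ put $B_i=T/d+L(N_i-\bar N)$. The vector $\mathbf X=(A,B)$ has a log-concave density. Consider the convex model
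$$g(\mathbf X)=\max_i|A_i|+\sum_iB_i=M+T,\qquad M=\max_i|A_i|.$$

Let $I_1$ index the $B$'s. Since $M$ has the law of $R$,
$$h(I_1)=EM^2=\frac q{q+2},\qquad h^*(I_1)=\operatorname{Var}M=\frac{h(I_1)}{(q+1)^2}.$$

Now let $I_2\in\mathcal I_d$ contain $\min(d,q)$ of the $A$'s. It misses the largest $|A_i|$ with probability $(q-d)_+/q$. Given this event and $M$, the retained $|A_i|$ are independent and uniform on $[0,M]$. Therefore
$$h(I_2)\le\theta\,h(I_1)+v,\qquad\theta=\frac{2(q-d)_+}{q(d+1)(d+2)}<\frac13,$$
with equality in the first relation when $d\le q$. If $v<(1-\theta)h(I_1)$, blinding does not select $I_1$.

Every other subset of size $d$ omits some $B_i$, so its value of $h^*$ is at least $v-o(1)$ as $L\to\infty$. The worst regret over convex models and log-concave covariates thus lies between $(1-\theta)(q+1)^2$ and $(q+1)^2$. It equals $(p-d+1)^2$ when $d\ge p/2$, and is always at least two thirds of that value.

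Model (1.1) is the case $q=9$, $d=1$, with $T=\frac54X_{10}$ in place of a normal variable. The two losses are $9/11$ and $8/33+25/48$.

## 6. Concluding remarks

Beyond linear models, consistency for the blinding criterion does not ensure that the selected variables are informative. We have found the exact worst-case loss for arbitrary covariates, and sharp finite bounds under shape constraints or with a fixed number of neighbours.

Three questions remain. For convex models with $d<p/2$, the worst regret is determined only within a factor $3/2$. Corollary 2.4 does not cover indefinite quadratic models. Theorem 3.1 is asymptotic, and gives no finite-sample guidance on the choice of $r$.

## Appendix A.

**Proof of Theorem 2.1.** We reduce the problem to two-point laws, a classical device in moment problems [11]. The point to establish is that two points suffice in every dimension.

Let $\kappa\ge1$ be the least constant such that $H\le\kappa V$ for all two-point laws on $\Omega$. Clearly $\kappa\le K(g)$. Put masses $1-t$ and $t$ at $x$ and $y$, and let $z$ be the mean. If $g(x)=g(y)$, then $V=0$ and $H=(g(z)-g(x))^2$. Otherwise
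$$\frac HV=\frac{s^2}t+\frac{(1-s)^2}{1-t}=1+\frac{(s-t)^2}{t(1-t)}.$$
Hence $\kappa<\infty$ implies (2.3) with $C=\sqrt\kappa$. Conversely, applying (2.3) to $(x,y,t)$ and $(y,x,1-t)$ gives $\kappa\le2C^2$. We now assume $\kappa<\infty$ and show that $K(g)\le\kappa$.

First, $g$ is monotone on segments. If $g(z)$ were not between $g(x)$ and $g(y)$, there would be points on either side of $z$ with a common value different from $g(z)$, contradicting (2.3).

Let $P$ be admissible with mean $m\in\Omega$, and put $c=g(m)$. The sets $A_-=\{g<c\}$ and $A_+=\{g>c\}$ are open and convex, and each has a convex complement in $\Omega$. By separation, whenever they are nonempty there are nonconstant affine functions $\ell_\pm$ with
$$A_-=\Omega\cap\{\ell_-<0\},\qquad A_+=\Omega\cap\{\ell_+>0\}. \tag{A.1}$$

We claim that some nonconstant affine $\ell$ satisfies $\ell(m)=0$ and $g=c$ on $\Omega\cap\{\ell=0\}$. If both sets are nonempty, their openness shows that both $\ell_\pm$ are negative on $A_-$ and positive on $A_+$. Since $\ell_-(m)\ge0\ge\ell_+(m)$, a convex combination of the two will do. If only $A_+$ is nonempty, take $\ell=\ell_+-\ell_+(m)$, and similarly for $A_-$.

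Put $\mu=\int g\,dP$ and $F=\kappa(g-\mu)^2-(g-c)^2$. Then $F\ge0$ where $\ell=0$. If $\ell(x)<0<\ell(y)$, the law on $\{x,y\}$ whose mean lies in $\{\ell=0\}$ gives $F$ an integral of at least $\kappa V-H\ge0$. This says that
$$\frac{F(x)}{\ell(x)}\le\frac{F(y)}{\ell(y)}.$$
Choose a real $\lambda$ between the supremum of the left side and the infimum of the right side. Then $F\ge\lambda\ell$ on $\Omega$, and integrating against $P$ gives $\kappa V(P)\ge H(P)$. This proves the criterion and (2.4). By (2.3) and (2.4), $K(g)=1$ exactly when $g$ is affine on every segment.

Finally, let $\Omega=\mathbb R^p$. By (A.1), the sets $\{g<c\}$ with $\inf g<c<\sup g$ are nested half-spaces. They therefore have a common outer normal $\beta$, and $g(x)=\phi(\beta'x)$ with $\phi$ nondecreasing. Choose $a<b$ with $\phi(a)<\phi(b)$. For $u>b$, (2.3) gives
$$\phi(u)-\phi(a)\ge C^{-1}\big(\phi(b)-\phi(a)\big)\sqrt{(u-a)/(b-a)}.$$
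The case $u\to-\infty$ is symmetric. □

For single-index models we apply $H$ and $V$ to laws of the index $T=\beta'\mathbf X$, with $\phi$ in place of $g$. We will hide $T$ behind large additive noise, as in additive secret sharing. The following lemma justifies passing to the limit.

**Lemma A.1.** *Let $\phi$ be continuous on $\Lambda$, and let $T$ take finitely many values in $\Lambda$. Let the random vector $\mathbf Y$ have a density, and let $w$ be a fixed vector. As $\eta\to0$,*
$$EH\big(\mathcal L(T\mid\mathbf Y+\eta Tw)\big)\to EH\big(\mathcal L(T\mid\mathbf Y)\big),$$
*and likewise for $V$.*

*Proof.* Let $t_1,\dots,t_N$ be the values of $T$, and let $f_i$ be the density of $P(\mathbf Y\in\cdot\,,T=t_i)$. Each of the two expectations has the form $\int\Psi(f_1,\dots,f_N)$. Here $\Psi$ is continuous on the nonnegative orthant and $0\le\Psi(a)\le C\sum_ia_i$. The perturbation translates $f_i$ by $\eta t_iw$. Translation is continuous in $L^1$, so the generalized dominated convergence theorem applies. □

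**Proof of Theorem 2.2.** By the proof of Theorem 2.1, $K(\phi)$ is determined by two-point laws, whether it is finite or not. Since $\phi$ is monotone, $V=0$ implies $H=0$ for such laws. So there is a two-point law $Q$ with $V(Q)>0$ and $\rho=H(Q)/V(Q)>k$.

(a) Fix $0<\epsilon<1/\rho$ with $\rho/(1+2\epsilon)>k$. There is a finitely supported law $Q'$ with $V(Q')>0$ and $H(Q')\le(1+\epsilon)V(Q')$. Indeed, if $\phi$ is convex or concave, take a symmetric two-point law close to a point where $\phi'$ exists and is nonzero. Otherwise there are two-point laws whose Jensen gaps have opposite signs, and by continuity some mixture of them has zero gap. Both have $V>0$, and hence so does the mixture.

Choose $\delta\in(0,1)$ such that
$$\delta H(Q)=(1+2\epsilon)v,\qquad\text{where } v=(1-\delta)V(Q').$$
Let $S$ be Bernoulli with parameter $\delta$. Let $T$ have law $Q$ when $S=1$ and $Q'$ when $S=0$. Label the possible values of $T$ by positive integers, and let $N$ be the label of $T$. Take $U_1,U_2$ uniform on $(0,1)$ and $G$ standard normal, independent of each other and of $(S,T)$. Set
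$$\mathbf X=\big(SN+U_1,\ (1-S)N+U_2,\ LG,\ T-LG\big),\qquad\beta=(0,0,1,1)'.$$

Then $\beta'\mathbf X=T$. The first two coordinates both reveal $S$. The first also reveals $T$ when $S=1$, and the second does so when $S=0$. Hence
$$h^*(\{1\})=v,\quad h(\{1\})\le(1+\epsilon)v,\quad h(\{2\})=(1+2\epsilon)v,\quad h^*(\{2\})=\frac{(1+2\epsilon)v}{\rho}.$$
By Lemma A.1, as $L\to\infty$ both $h^*(\{3\})$ and $h^*(\{4\})$ tend to
$$\operatorname{Var}\phi(T)\ge v+\delta V(Q)>(1+\epsilon)v.$$
Since $h\ge h^*$, the unique minimizer of $h$ for large $L$ is $\{1\}$. All four values of $h^*$ are then positive, and $h^*(\{1\})/h^*(\{2\})=\rho/(1+2\epsilon)>k$.

(b) The function $c\mapsto\int(\phi-\phi(c))^2dQ$ is continuous and has minimum $V(Q)$. A monotone function is differentiable on a dense set. So there is a point of differentiability $c$ with
$$H(Q)>k\int(\phi-\phi(c))^2\,dQ. \tag{A.2}$$

Let $S$ be Bernoulli with parameter $\delta$. Let $T$ have law $Q$ when $S=1$, and let $T=c$ otherwise. Given $(S,T)$, let $\mathbf G$ be standard normal on the plane $\{x_1+x_2+x_3=0\}$, conditioned on
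$$(G_1-G_2)(G_2-G_3)(G_3-G_1)$$
being positive if $S=1$ and negative if $S=0$. Exchanging two coordinates reverses this sign and fixes the third coordinate. Hence each $G_i$ is independent of $(S,T)$, while any two coordinates determine $\mathbf G$ and so $S$.

Set $\mathbf X=L\mathbf G+(0,0,T)'$ and $\beta=(1,1,1)'$. By Lemma A.1, as $L\to\infty$,
$$h_{(2)}\to\delta H(Q),\qquad h_{(1)}\to E\big(\phi(T)-\phi(ET)\big)^2.$$
Since $\phi(ET)=\phi(c)+O(\delta)$, the last limit equals $\delta\int(\phi-\phi(c))^2dQ+O(\delta^2)$. By (A.2), it suffices to take $\delta$ small and then $L$ large. □

**Proof of Theorem 2.3.** We may assume that $E\mathbf X=0$ and $g(0)=0$, so that $J=Eg(\mathbf X)\ge0$. Write $f=W^{-(q+2)}$ with $W$ convex. The mean is an interior point of $\{W<\infty\}$, so $W$ has a subgradient there. Thus there is a linear function $\ell$ with
$$W(x)\ge W(0)\,(1-\ell(x))\qquad\text{for all }x. \tag{A.3}$$

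The density may increase along rays from the origin. To compensate, we contract towards the origin by a projective map. Fix $\sigma>1$ and put
$$D(x)=1+(\sigma-1)(1-\ell(x))_+,\qquad\tau(x)=\frac x{D(x)}.$$
Then $D\ge1$, and $ED(\mathbf X)\ge\sigma$ because $E\ell(\mathbf X)=0$. We claim that every measurable $\psi\ge0$ satisfies
$$E\psi(\mathbf X)\ge\sigma^{-(q+1)}E\big[D(\mathbf X)\,\psi(\tau(\mathbf X))\big]. \tag{A.4}$$

On the half-space $\{\ell<1\}$ we have $D=\sigma-(\sigma-1)\ell$, and therefore
$$1-\ell(\tau(x))=\frac{\sigma(1-\ell(x))}{D(x)},\qquad1+(\sigma-1)\ell(\tau(x))=\frac\sigma{D(x)}.$$
The first identity shows that $\tau$ maps the half-space into itself. The second shows that $\tau(x)$ determines $D(x)$, so $\tau$ is injective there. Its Jacobian is
$$D^{-q}\big(1-x'\nabla D/D\big)=\sigma D^{-(q+1)}.$$
By convexity and (A.3), on this half-space,
$$W(\tau(x))\le\frac{W(x)+(D(x)-1)W(0)}{D(x)}\le\frac{\sigma W(x)}{D(x)}.$$
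It follows that
$$f(\tau(x))\,\sigma D(x)^{-(q+1)}\ge\sigma^{-(q+1)}D(x)f(x).$$
A change of variables gives (A.4) with both expectations restricted to $\{\ell<1\}$. On $\{\ell\ge1\}$ the corresponding inequality is trivial, since there $D=1$ and $\tau(x)=x$. Adding the two proves the claim.

Convexity of $g$ and $g(0)=0$ give $D(x)g(\tau(x))\le g(x)$. Taking $\psi=(t-g)_+$ with $t>0$ in (A.4), we obtain
$$E(t-g(\mathbf X))_+\ge\sigma^{-(q+1)}E\big[tD(\mathbf X)-g(\mathbf X)\big]\ge\sigma^{-(q+1)}(t\sigma-J).$$
Let $b=(q+1)J/q$. For $0<t<b$, the choice $\sigma=b/t$ yields
$$E(t-g(\mathbf X))_+\ge\frac{t^{q+1}}{(q+1)b^q}=E(t-bR)_+.$$
The inequality between the outer terms also holds for $t\le0$, where $E(t-bR)_+=0$, and for $t\ge b$, where $E(t-bR)_+=t-J$.

For integrable variables with equal means, comparison of $E(t-\cdot)_+$ for all $t$ is equivalent to comparison for all convex functions [17, Sect. 3.A]. Since $E(bR)=J$, this proves (2.5). Taking $\Phi(u)=(u-J)^2$ gives (2.6), because $\operatorname{Var}(bR)=J^2/(q(q+2))$. For a uniform law on a centred convex body, the gauge has the law of $R$, which gives the equality statement.

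Now let $0<\alpha<q+2$. On a closed ball $B$, take a density proportional to the power $-\alpha$ of a positive nonconstant affine function, and translate its mean to the origin. Then $f=c(1-\ell)^{-\alpha}$ on $B$, for a nonzero linear $\ell$ with $\ell<1$ on $B$. Let $g$ be the gauge of $B$.

The Lipschitz vector field $x(1-g)(1-\ell)f$ vanishes on $\partial B$, and its divergence is
$$\big[(q-(q+1)g)(1-\ell)+(\alpha-1)\ell(1-g)\big]f.$$
Integrating and using $E\ell(\mathbf X)=0$, we find
$$(q+1)J-q=(q+2-\alpha)\,E[\ell(\mathbf X)g(\mathbf X)]. \tag{A.5}$$

Write $\mathbf X=U\Theta$ with $U=g(\mathbf X)$ and $\Theta\in\partial B$. Given $\Theta$, the density of $U$ on $(0,1)$ is proportional to $u^{q-1}(1-u\ell(\Theta))^{-\alpha}$. The last factor increases in $u$ when $\ell(\Theta)>0$ and decreases when $\ell(\Theta)<0$. For $u_0=(q+1)/(q+2)$ we have $\int_0^1u^q(u-u_0)\,du=0$. Hence $E(U(U-u_0)\mid\Theta)$ has the sign of $\ell(\Theta)$, and
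$$E[\ell(\mathbf X)g(\mathbf X)]=E[\ell(\Theta)\,U(U-u_0)]>0.$$
By (A.5), $(q+1)J/q>1$. As $g(\mathbf X)\le1$, inequality (2.5) fails for $\Phi(u)=(u-1)_+$. □

**Proof of Corollary 2.4.** (a) Put $q=p-d$, and let $W^{-(p+2)}$ be the density of $\mathbf X$. Given $\mathbf X(I)=y$, the remaining coordinates have a density proportional to $W(y,\cdot)^{-(p+2)}$. This law is in $\mathcal C_q$, because $W(y,\cdot)^{(p+2)/(q+2)}$ is convex. Applying (2.6) to $g(y,\cdot)$ or its negative gives
$$H=V+J^2\le(q+1)^2V$$
for almost every conditional law, and we integrate over $y$. Equality holds when $\mathbf X$ is uniform on $[-1,1]^p$ and $g(x)=\max_{i\notin I}|x_i|$.

(b) The conditional law of $T=\beta'\mathbf X$ is log-concave or degenerate. Such a law gives mass at least $1/e$ to each closed half-line with endpoint at its mean $m$ [14, Lemma 5.4]. Work under this law, and suppose that $\Delta=\phi(m)-E\phi(T)>0$. Monotonicity and Cantelli's inequality give
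$$\frac1e\le P\big(\phi(T)-E\phi(T)\ge\Delta\big)\le\frac V{V+\Delta^2}=\frac VH.$$
The case $\Delta<0$ is symmetric, and $H=V$ when $\Delta=0$.

For sharpness, let $T=L(\xi-a)$ be a blinded coordinate independent of the others, where $\xi$ is standard exponential and $0<a<1$. For the logistic link, as $L\to\infty$, we have $H\to1-e^{-a}$ and $V\to e^{-a}(1-e^{-a})$. Now let $a\to1$. □

**Proof of Theorem 3.1.** We first prove (3.1). Let $G_i=g(\mathbf X^i)$, let $\bar G$ be their average, and put $S_r=\sum_i(G_i-\bar G)^2$. Then $ES_r=(r-1)h^*(I)$, and by exchangeability
$$r\,h^{(r)}(I)=E\sum_{i=1}^r\big(G_i-g(\bar{\mathbf X})\big)^2=ES_r+rE\big(g(\bar{\mathbf X})-\bar G\big)^2.$$
This gives the lower bound. Since $\phi$ is monotone, $g(\bar{\mathbf X})$ lies between the smallest and the largest $G_i$. Samuelson's inequality [16] states that $r(G_i-\bar G)^2\le(r-1)S_r$ for every $i$. Hence $r\,h^{(r)}(I)\le rES_r$, which is the upper bound.

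The convergence uses standard nearest neighbour arguments [3, Chaps. 5 and 11], which we include. By **HN1**, the points $\mathbf Y_j=\mathbf X_j(I)$ are a.s. distinct. Cover $\mathbb R^d$ by finitely many cones with vertex $\mathbf Y_m$ and angular diameter less than $\pi/3$. In one cone, consider the points $\mathbf Y_j\neq\mathbf Y_m$ with $m\in C_j$, and take the one farthest from the vertex. All these points are strictly closer to it than the vertex is, so there are fewer than $r$ of them. Thus each index belongs to at most $\gamma=\gamma(d,r)$ of the sets $C_j$.

For every bounded measurable $u$ it follows that
$$\frac1n\,E\sum_{j=1}^n\sum_{m\in C_j}|u(\mathbf Y_m)-u(\mathbf Y_j)|\to0. \tag{A.6}$$
Indeed, this holds for bounded uniformly continuous $u$, because the distance to the $r$th neighbour tends to zero in probability. Replacing $u$ by $\tilde u$ changes the left side by at most $(\gamma+r)E|u(\mathbf Y_1)-\tilde u(\mathbf Y_1)|$. The general case follows by density in $L^1$.

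Choose $j$ uniformly at random, and list $C_j$ as $m_1=j,m_2,\dots,m_r$ in order of distance. Given $j$ and all the $\mathbf Y$'s, the vectors $\mathbf X_{m_k}$ are independent. Their joint characteristic function is therefore
$$E\prod_{k=1}^ru_k(\mathbf Y_{m_k}),\qquad u_k(y)=E\big(e^{\mathrm i\xi_k'\mathbf X}\mid\mathbf X(I)=y\big).$$
By (A.6) this tends to $E\prod_ku_k(\mathbf Y_1)$. Thus $(\mathbf X_{m_1},\dots,\mathbf X_{m_r})$ converges in law to $(\mathbf X^1,\dots,\mathbf X^r)$.

Let $\tilde h_n$ be $h_n$ with $\beta_0$ in place of $\beta_n$. Its $j$th summand is a bounded continuous function of this tuple, so $E\tilde h_n(I)\to h^{(r)}(I)$. Resampling one observation a.s. changes at most $2\gamma$ summands. The differences of the Doob martingale of $\tilde h_n(I)$ are therefore bounded by a constant times $1/n$. The Azuma–Hoeffding inequality and the Borel–Cantelli lemma give $\tilde h_n(I)\to h^{(r)}(I)$ a.s.

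To restore $\beta_n$, fix $M>0$. At most $\gamma\,\#\{m\le n:\|\mathbf X_m\|>M\}$ of the sets $C_j$ contain an observation of norm greater than $M$. For all other $j$, both $\mathbf X_j$ and $\hat{\mathbf X}_j(I)$ have norm at most $2M$. By **HN2**, the differences between the corresponding summands of $h_n$ and $\tilde h_n$ tend to zero uniformly. Consequently,
$$\limsup_n|h_n(I)-\tilde h_n(I)|\le4\gamma\|\phi\|_\infty^2\,P(\|\mathbf X\|>M)\quad\text{a.s.},$$
and we let $M\to\infty$.

Since $\mathcal I_d$ is finite, $\hat I_n$ eventually minimizes $h^{(r)}$. For every $I\in\mathcal I_d$, (3.1) then gives
$$h^*(\hat I_n)\le\frac r{r-1}h^{(r)}(\hat I_n)\le\frac r{r-1}h^{(r)}(I)\le r\,h^*(I).$$

It remains to prove sharpness. Let $\phi$ be logistic. For $T_1,\dots,T_r$ iid with law $Q$, put
$$H_r(Q)=\frac r{r-1}E\big(\phi(T_1)-\phi(\bar T)\big)^2.$$
Then $\frac r{r-1}h^{(r)}(I)=EH_r(\mathcal L(T\mid\mathbf X(I)))$. Moreover $H_r\ge V$, and $H_r$ vanishes on point masses. The construction for Theorem 2.2(a) therefore applies with $H_r$ in place of $H$, and its coordinates satisfy **HN1**. We only need finitely supported laws $Q'$ and $Q$ whose ratios $H_r/V$ are arbitrarily close to $1$ and to $r$, respectively.

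For $Q'$, take the uniform law on $\{-\eta,\eta\}$ and let $\eta\to0$. For $Q$, put mass $1-t$ at $b$ and mass $t$ at $-rb$. If any $T_i$ equals $-rb$, then $\bar T\le-b/r$. Hence, as $b\to\infty$,
$$\frac{H_r(Q)}{V(Q)}\to\frac r{r-1}\cdot\frac{1-(1-t)^{r-1}}t,$$
which tends to $r$ as $t\to0$. □

## References

[1] C. Borell, Convex set functions in $d$-space. *Period. Math. Hungar.* **6** (1975) 111–136.

[2] B. Broto, F. Bachoc and M. Depecker, Variance reduction for estimation of Shapley effects and adaptation to unknown input distribution. *SIAM/ASA J. Uncertain. Quantif.* **8** (2020) 693–716.

[3] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition.* Springer, New York (1996).

[4] L. Devroye, L. Györfi, G. Lugosi and H. Walk, A nearest neighbor estimate of the residual variance. *Electron. J. Stat.* **12** (2018) 1752–1778.

[5] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications.* Academic Press, Boston (1988).

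[6] M. Fradelizi, Hyperplane sections of convex bodies in isotropic position. *Beiträge Algebra Geom.* **40** (1999) 163–183.

[7] M. Fradelizi, D. Langharst, J. Liu, F. Marín Sola and S. Tang, Grünbaum's inequality for Gaussian and convex probability measures. Preprint arXiv:2507.06759 (2025).

[8] R. Fraiman, Y. Gimenez and M. Svarc, Seeking relevant information from a statistical model. *ESAIM: PS* **20** (2016) 463–479.

[9] R. Fraiman, A. Justel and M. Svarc, Selection of variables for cluster analysis and classification rules. *J. Am. Stat. Assoc.* **103** (2008) 1294–1303.

[10] X. Gao, M. Sitharam and A.E. Roitberg, Bounds on the Jensen gap, and implications for mean-concentrated distributions. Preprint arXiv:1712.05267 (2017).

[11] W. Hoeffding, The extrema of the expected value of a function of independent random variables. *Ann. Math. Stat.* **26** (1955) 268–275.

[12] R. Kannan, L. Lovász and M. Simonovits, Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **13** (1995) 541–559.

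[13] M. Le Morvan, J. Josse, E. Scornet and G. Varoquaux, What's a good imputation to predict with missing values? *Adv. Neural Inf. Process. Syst.* **34** (2021).

[14] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **30** (2007) 307–358.

[15] R.A. Olshen and L.J. Savage, A generalized unimodality. *J. Appl. Probab.* **7** (1970) 21–34.

[16] P.A. Samuelson, How deviant can you be? *J. Am. Stat. Assoc.* **63** (1968) 1522–1525.

[17] M. Shaked and J.G. Shanthikumar, *Stochastic Orders.* Springer, New York (2007).
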